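# A SHARP POWER LAW FOR CALIBRATED MULTI-TURN DISTILLATION IN POLICY SPACE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Calibrated on-policy distillation weights the teacher's signal at each turn by regressing the return on it. Its justification is first order, and does not say how much a teacher is worth on a task that the student rarely solves. We answer this question for updates made directly on action distributions. We follow the calibrated direction along a Fisher geodesic and prove, for every teacher, that the per-turn gains compound multiplicatively. Suppose that the return is binary and that, at every state, the signal explains a share $\kappa$ of the one-turn variance of the student's value, with the correct sign. Then one exactly calibrated update raises the success probability from $\eta$ to at least $\eta^{1-\kappa}$, at any horizon. The exponent is optimal: on some such tasks every algorithm needs $\Omega(\eta^{-(1-\kappa)})$ rollouts to see a success, even when given the calibration. Without the calibration the worst case rises to $\eta^{-1+o(1)}$ rollouts for every $\kappa<1$. Finally, suppose that no turn can lose more than a fraction $\delta$ of the value while the value exceeds a cutoff. We determine the exact worst-case exponent as the cutoff vanishes. It reaches zero at $\kappa=1-\delta/\log\frac1{1-\delta}$, and from that share on the teacher's signal alone drives the success probability to one.

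## 1 INTRODUCTION

On-policy distillation scores the student's own actions with a teacher and moves the student toward the actions that the teacher prefers (Agarwal et al., 2024). That preference is an imperfect guide to success. Anonymous (2026) therefore calibrate it turn by turn, using the weight $g/V$, where $g$ is the covariance of the teacher's signal with the return and $V$ is the variance of the signal. Their method, TACT, interprets the calibrated direction as the teacher's contribution to reinforcement learning and leaves an orthogonal residual to be learned from rewards.

How large is that contribution? The analysis of TACT concerns one small step, and its authors name the extension beyond second order as open. A small step cannot settle the question on a hard task. If the student succeeds once in a million rollouts, a useful teacher must change the odds by orders of magnitude, and the new policy will visit states that the student almost never sees.

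We show that the contribution has an exact worst-case value on a logarithmic scale. For a binary return, a teacher that explains a share $\kappa$ of each turn's value variance, with the correct sign, removes at least a share $\kappa$ of $\log(1/\eta)$. At $\kappa=\frac12$, one success in a million becomes at least one in a thousand. The policy that achieves this is

$$\pi^\star(a\mid s)\ \propto\ \pi(a\mid s)\,\Big(v(s)+\frac{g(s)_+}{V(s)}\,\tilde\ell(s,a)\Big)_+^2, \tag{1}$$

where $\pi$ is the student, $v$ its value, $\tilde\ell$ the centered signal, and $x_+=\max\{x,0\}$. The bracket is the calibrated linear prediction of the action's value. Squaring it in place of the usual exponential is what allows the gains to compound.

- We prove a nonasymptotic lower bound on the reward of $\pi^\star$ for every teacher, computed entirely under the original student (Theorem 1). For binary returns it gives the power law, and the share only needs to hold in aggregate along each successful rollout (Theorem 2). When single mistakes have bounded cost, we find the exact limiting exponent and the share at which it vanishes (Theorem 3).
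- If the calibration is constant on classes of turns and $V$ is available, rollouts of easy tasks that cover the classes yield the power law, up to a factor of two, on arbitrarily hard tasks that meet the share condition (Proposition 1).
- We prove three worst-case limits. No algorithm improves the exponent (Theorem 4). An uncalibrated teacher with any share below one does not reduce the exponent at all (Theorem 5). Exponential reweighting can fail to double the success probability under any choice of weights (Proposition 2).

## 2 RELATED WORK

**Reward-aware distillation.** The centered signal, the weight $g/V$, the notion of an explained share, and pooling over classes of turns come from Anonymous (2026). Xu et al. (2026) also identify the covariance with the student's value as the first-order effect of imitation, and Setlur et al. (2024) use a similar alignment term for process rewards. Sabbaghi et al. (2026) prove improvement for a KL-proximal update that weights teacher actions by the student's advantage. These guarantees concern limited updates. Ours changes the exponent of the success probability.

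**Finite improvement from exact values.** Russo (2026) proves that conditioning on success multiplies the value of a state by at least one plus the relative variance of its action values. That update uses the value of every action, whereas Eq. (1) needs one scalar per state in addition to the teacher. The closest predecessor of the power law is due to Mahloujifar et al. (2019). Their adversary controls each block of a random process with probability $p$, resamples that block conditionally on an event, and raises the probability of the event from $\mu$ to $\mu^{1-p}$. We obtain the same law when no turn has exact information, with a squared correlation in place of $p$.

**Imperfect guidance.** Rohatgi et al. (2025) and Zhu & Lu (2026) sample from a reward-tilted distribution, assuming multiplicatively accurate values or a Bellman error of order one over the horizon. We ask only for success, and allow any fixed positive correlation. Brukhim et al. (2022) boost weak learners under a different hypothesis, with bounds polynomial in the effective horizon and a mismatch coefficient. The sensitivity of exponential tilts to rare outcomes is known (Kwa et al., 2024; Bhattacharjee et al., 2026), and Huang et al. (2025) use a truncated linear tilt against reward hacking. The spherical form of the Fisher geometry is classical (Amari, 2016).

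## 3 COMPOUNDING OF TURN-LEVEL CREDIT

### 3.1 Calibration as an Angle

Fix a task with finite action and response sets and $M$ turns, padding shorter rollouts with single-action turns. The state $s_m$ is the history before turn $m$, and the terminal state $s_{M+1}$ determines the return $R\in[0,1]$. Expectations are under the student $\pi$ unless marked otherwise. Write $v(s)=\mathrm E[R\mid s]$ and $\eta=v(s_1)>0$, and let $\eta(\pi')$ be the expected return of another policy. A nonterminal state is *live* if $v(s)>0$.

The signal $\tilde\ell(s,a)$ sums the teacher–student log-ratios of the tokens of $a$, each centered at its conditional mean. We use only that $\mathrm E[\tilde\ell\mid s]=0$, so the guarantees also apply to any centered process reward. A *reweighting* is any policy of the form $\pi(a\mid s)\,\varphi(s,\tilde\ell(s,a))$, where $\varphi$ may be chosen with full knowledge of the reward.

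Let $V=\mathrm E[\tilde\ell^2\mid s]$ and $g=\mathrm E[\tilde\ell R\mid s]$. At a live state $s$ with successor $s'$, define

$$z=\frac{\tilde\ell}{\sqrt V},\qquad Y=\frac{v(s')}{v(s)},\qquad \sigma^2=\mathrm{Var}(Y\mid s),\qquad t=\mathrm E[Yz\mid s]=\frac{g}{v\sqrt V}, \tag{2}$$

with $z=t=0$ if $V=0$. For a binary return, $t$ is the mean standardized signal among the successful rollouts through $s$. By Cauchy–Schwarz, $t^2\le\sigma^2$. The teacher has *share at least $\kappa$* at $s$ if

$$t_+^2\ \ge\ \kappa\,\sigma^2. \tag{3}$$

With deterministic responses, this says that the signal has correlation at least $\sqrt\kappa$ with the student's advantage. With random responses, $\sigma^2$ also counts their effect on the value.

We call $\alpha=\arctan t$ the *angle* of the state. An angle is *acute* if its absolute value is less than a right angle. For an acute $\beta(s)\ge0$, set

$$\pi_\beta(a\mid s)\ \propto\ \pi(a\mid s)\,\big(\cos\beta+z\sin\beta\big)_+^2. \tag{4}$$

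Until the truncation becomes active, $\sqrt{\pi_\beta}$ traces a great circle, which is a geodesic of the Fisher metric. Since $\pi_\beta=\pi\,(1+2\beta z+O(\beta^2))$, this curve leaves the student in the natural-gradient direction of distillation. The choice $\beta=\alpha_+$ gives $\pi^\star$. The angle used at a state with $v=0$ is arbitrary and does not affect the reward.

### 3.2 The Reward of a Full Step

The argument rests on an inequality for one turn. It holds for every continuation value $U$, and so accounts for the changes made at all later turns.

**Lemma 1** (One turn). *Fix a state. Let $Y,U\ge0$ be any functions of the next state with $\mathrm EY=1$ and with $U>0$ wherever $Y>0$. Put $\alpha=\arctan\mathrm E[Yz]$, and let $\beta\ge0$ and $\beta-\alpha$ be acute. Reading $Y^2/U$ as zero where $Y=0$,*

$$\mathrm E_{\pi_\beta}[U]\cdot\mathrm E\big[Y^2/U\big]\ \ge\ \frac{\cos^2(\beta-\alpha)}{\cos^2\alpha}.$$

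Write $\mathrm E^+[f]=\mathrm E[Rf]/\eta$. For a binary return this is the average over the student's successful rollouts. On a rollout with $R>0$, define the *explained credit* and the *total credit* by

$$G=\sum_m\log\big(1+t(s_m)_+^2\big),\qquad H=\sum_m\log\big(1+\sigma^2(s_m)\big).$$

**Theorem 1** (Compounding). *For every teacher and every return in $[0,1]$, if $\beta\ge0$ and $\beta-\alpha$ are acute at all live states, then*

$$\eta(\pi_\beta)\ \ge\ \eta\Big/\ \mathrm E^+\Big[\prod_m\frac{\cos^2\alpha(s_m)}{\cos^2(\beta(s_m)-\alpha(s_m))}\Big]. \tag{5}$$

*In particular, $\eta(\pi^\star)\ge\eta/\mathrm E^+[e^{-G}]$.*

The first-order analysis adds the gains $g^2/V$ over turns. Theorem 1 multiplies the factors $1+g_+^2/(v^2V)$ and takes their harmonic mean over successes. It has no remainder term or coverage coefficient. An error in the angle costs its squared cosine at that turn.

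### 3.3 The Power Law

For a binary return, the total credit determines the difficulty of the task through the identity

$$\eta=\mathrm E^+[e^{-H}]. \tag{6}$$

Comparing it with Theorem 1 gives the main result.

**Theorem 2** (Power law). *Let the return be binary and $\kappa\in[0,1]$. If $G\ge\kappa H$ on every successful rollout of the student, then*

$$\eta(\pi^\star)\ \ge\ \eta^{1-\kappa}.$$

*The hypothesis holds whenever the teacher has share at least $\kappa$ at every live state.*

Appendix A proves the lemma, the identity, and both theorems. The aggregate hypothesis allows the teacher to be uninformative or wrong at many turns, provided that the remaining turns carry enough credit.

The theorem can be iterated. If each of $n$ rounds has a teacher that meets the hypothesis for the current student, the success probability reaches $\eta^{(1-\kappa)^n}$. Hence $n\ge\kappa^{-1}\log(\xi^{-1}\log(1/\eta))$ rounds give success probability at least $1-\xi$, whatever the horizon.

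### 3.4 A Threshold Under Bounded Mistakes

Theorem 2 permits mistakes that destroy all of the value. When a mistake can cost only a fraction $\delta$, gains at later turns can repair what the teacher missed. Define

$$h(\gamma)=\frac1\delta\int_{1-\delta}^1x^{\gamma-1}\,dx,\qquad \kappa_c=1-\frac{\delta}{\log\frac1{1-\delta}}.$$

The function $h$ is strictly decreasing, with $h(1)=1$ and $h(\gamma)\to\infty$ as $\gamma\to-\infty$. For $\kappa\in(0,1)$, the equation $(1-\kappa)h(\gamma)=1$ therefore has a unique root $\gamma^\star<1$. The root is positive exactly when $\kappa<\kappa_c$. This is a Cramér–Lundberg equation of the kind used in ruin theory (Asmussen & Albrecher, 2010).

**Theorem 3** (Exact exponent under bounded mistakes). *Let $\kappa,\delta\in(0,1)$ and $0<\epsilon<\eta<1$, and let the return be binary. Suppose that at every nonterminal state with $v>\epsilon$, the teacher has share at least $\kappa$ and $Y\ge1-\delta$.*

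*(a) With $\tan\beta=t_+/\delta$ and $\gamma=\max\{\gamma^\star,-1\}$,*

$$\eta(\pi_\beta)\ \ge\ \frac{\eta^\gamma-\epsilon^\gamma}{1-\epsilon^\gamma},$$

*where the right side is read as $1-\log\eta/\log\epsilon$ at $\gamma=0$.*

*(b) If $\kappa<\kappa_c$, the infimum over all such instances, of any horizon, of the success probability of the best reweighting is at most $\eta^{\gamma^\star}+2\epsilon$.*

As $\epsilon\to0$, the worst-case success probability of the best reweighting thus converges to $\eta^{\max\{\gamma^\star,0\}}$. For small $\delta$ the threshold $\kappa_c$ is about $\delta/2$, and at $\kappa\ge\delta$ the failure probability is at most $\epsilon/\eta$. On such tasks the residual may contain almost all of the advantage variance at every turn, and yet reweighting alone nearly solves the task once $\epsilon\ll\eta$. The proof is in Appendix C.

## 4 ANGLES FROM THE BATCH

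The policy $\pi^\star$ depends on the reward only through the angle. Suppose that a family of tasks has binary returns and at most $M$ turns, and that its states fall into $K$ known classes. Suppose also that every live state of class $k$ has the same angle $\alpha_k$, and that $z$ can be evaluated. Evaluating $z$ requires no rewards, and when each token is treated as a turn it requires only the two sets of logits.

**Algorithm 1** Geodesic calibration

> **Input:** $N$ independent student rollouts on tasks drawn from a training distribution.
>
> 1. For each class $k$, let $\hat t_k$ be the mean of $z$ over the class-$k$ turns of the successful rollouts, or zero if there are none.
> 2. Set $\hat\alpha_k=\arctan\hat t_k$, and set $\beta=(\hat\alpha_k)_+$ on class $k$.
>
> **Output:** the policy $\pi_\beta$ of Eq. (4).

Let $n_k$ count the class-$k$ turns of a rollout, and let $b=\min_k\mathrm E[Rn_k]$ under the training distribution.

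**Proposition 1** (Estimated angles). *Under the assumptions of this section:*

*(a) If $b>0$ and $N\ge4M^3/(b^2\xi)$, then with probability at least $1-\xi$ the output satisfies $\eta(\pi_\beta)\ge\frac12\eta^{1-\kappa}$ simultaneously on all tasks of the family that meet the hypothesis of Theorem 2.*

*(b) On any such task, drawing the $\hat\alpha_k$ independently and uniformly among acute angles before each rollout finds a success within $2(20M)^{K/2}\,\eta^{-(1-\kappa)}$ rollouts in expectation, with no training data.*

Here $\eta$ is the student's success probability on the task in question. It does not enter the sample size in (a), so the guarantee covers tasks on which no success has been observed. Appendix D gives the proof.

## 5 LOWER BOUNDS

A *learner* knows the student, the teachers, and a distribution over rewards, from which one reward is drawn. It may choose actions in any way, and it observes the return of each complete rollout. Deploying a learned policy counts as one more rollout. All tasks in this section have binary returns and empty responses.

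### 5.1 The Exponent Is Optimal

**Theorem 4** (Optimality). *For every $\kappa\in(0,1)$ and $n\ge1$ there are instances with arbitrarily small $\eta$ and $M\le2\log^2(1/\eta)$, each consisting of a student, $n$ teachers, and a random reward, with the following properties.*

*(a) In round $j$ of the iterated update, teacher $j$ has share exactly $\kappa$, with the same known angle at all live states.*

*(b) Every learner with $N$ rollouts sees a success with probability at most $eN\eta^{(1-\kappa)^n}$.*

*(c) For $n=1$, every reweighting has success probability at most $e\,\eta^{1-\kappa}$, and $\pi^\star$ attains equality in Theorem 1.*

The hard teacher flags about a fraction $\kappa$ of the fatal mistakes and cannot distinguish the others from correct actions (Appendix B). With Proposition 1(b), the theorem determines the worst-case number of rollouts to a first success. For fixed $K$ it is $\eta^{-(1-\kappa)}$, up to factors polynomial in the horizon.

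### 5.2 Calibration Is Necessary

One might expect that a teacher with share $0.99$ and the correct sign at every state can simply be followed. The next theorem shows otherwise.

**Theorem 5** (No gain in the exponent without calibration). *For all $\kappa,\gamma\in(0,1)$ there is a constant $C$ with the following property. For every $\eta\in(0,\frac12]$ there are a student, a teacher, and a random reward, with $M\le C\log(1/\eta)$, such that:*

*(a) Under every realization of the reward, the student has success probability $\eta$ and the teacher has share at least $\kappa$ at every live state.*

*(b) Every learner with $N$ rollouts sees a success with probability at most $CN\eta^\gamma$.*

On these instances the correct angles give success probability at least $\eta^{1-\kappa}$. Every policy computed from the student and the teacher alone, including the teacher itself, achieves at most $C\eta^\gamma$ on average. Both $\kappa$ and $\gamma$ may be arbitrarily close to one. The construction spreads the variance of the signal evenly over many scales and corrupts one unknown scale at each turn (Appendix E).

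### 5.3 Exponential Reweighting Does Not Compound

**Proposition 2** (Failure of exponential tilts). *For every $\kappa<1$ and $M\ge1$ there is an instance with $\eta=2^{-M}$ and share at least $\kappa$ at every live state, on which every policy proportional to $\pi(a\mid s)\,e^{w(s)\tilde\ell(s,a)}$, with arbitrary real weights, has success probability at most $2\eta$.*

The actions of this instance are single tokens, so repeated exponential steps toward the same teacher stay within this family. The bound therefore covers any number of such steps. Appendix F gives the construction.

## 6 CONCLUSION

The covariance that measures a teacher's first-order effect also controls a full update, provided that the update follows the Fisher geodesic. For binary returns, a calibrated teacher with share $\kappa$ removes at least a fraction $\kappa$ of $\log(1/\eta)$, and in the worst case no more. Bounded mistakes increase this fraction, up to all of it at an explicit threshold. Without calibration the worst-case fraction is zero. It remains open how much of the gain survives fitting the updated policy with a restricted student.

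# Appendix

## A Compounding and the Power Law

**Proof of Lemma 1.** Let $\psi=(\cos\beta+z\sin\beta)_+$. Since $\mathrm Ez=0$ and $\mathrm Ez^2\le1$, we have $0<\mathrm E\psi^2\le1$. Since $Y\ge0$,

$$\mathrm E[Y\psi]\ \ge\ \cos\beta+\tan\alpha\sin\beta\ =\ \frac{\cos(\beta-\alpha)}{\cos\alpha}\ >\ 0.$$

Cauchy–Schwarz on $\{Y>0\}$ gives $(\mathrm E[Y\psi])^2\le\mathrm E[\psi^2U]\,\mathrm E[Y^2/U]$. The response has the same law under both policies given the action, so $\mathrm E[\psi^2U]=\mathrm E[\psi^2]\,\mathrm E_{\pi_\beta}[U]\le\mathrm E_{\pi_\beta}[U]$. □

**Proof of Theorem 1.** Let $v_\beta$ be the value function of $\pi_\beta$. Put $c=\cos^2(\beta-\alpha)/\cos^2\alpha$ at live states and $c=1$ elsewhere, and define

$$\Phi(s)=\mathrm E\Big[R\prod_{j=m}^Mc(s_j)^{-1}\ \Big|\ s_m=s\Big].$$

Then $\Phi(s)>0$ exactly when $v(s)>0$, and $\mathrm E[\Phi(s')\mid s]=c(s)\Phi(s)$.

We show by backward induction that $v_\beta\ge v^2/\Phi$ wherever $v>0$. At a terminal state, $v_\beta=v=\Phi=R$. At a live state take $U=v_\beta(s')$. By the induction hypothesis, $U>0$ wherever $Y>0$, and

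$$\mathrm E[Y^2/U\mid s]\ \le\ \frac{\mathrm E[\Phi(s')\mid s]}{v(s)^2}\ =\ \frac{c(s)\Phi(s)}{v(s)^2}.$$

Lemma 1 then gives $v_\beta(s)=\mathrm E_{\pi_\beta}[U\mid s]\ge v(s)^2/\Phi(s)$. At the initial state this is Eq. (5).

For $\beta=\alpha_+$, we have $c=1+t^2$ when $t\ge0$ and $c=1$ when $t<0$. Hence $\prod_mc(s_m)=e^G$. □

**Proof of Eq. (6) and Theorem 2.** Set $\sigma=0$ where $v=0$. Then $\mathrm E[v(s')^2\mid s]=(1+\sigma^2(s))\,v(s)^2$ at every nonterminal state, so

$$v(s_m)^2\prod_{j<m}\big(1+\sigma^2(s_j)\big)^{-1}$$

is a martingale. Thus $\mathrm E[R^2e^{-H}]=\eta^2$, which is Eq. (6) because $R^2=R$. If $G\ge\kappa H$ on all successes, Jensen's inequality gives

$$\mathrm E^+[e^{-G}]\ \le\ \mathrm E^+[e^{-\kappa H}]\ \le\ \big(\mathrm E^+[e^{-H}]\big)^\kappa=\eta^\kappa,$$

and Theorem 1 yields the power law. Finally, Eq. (3) implies $\log(1+t_+^2)\ge\log(1+\kappa\sigma^2)\ge\kappa\log(1+\sigma^2)$ by concavity. Summing over turns gives $G\ge\kappa H$. □

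## B Optimality of the Exponent

**A union bound.** Suppose that responses are empty and that every fixed action sequence succeeds with probability at most $q$ over the random reward. Fix the learner's randomness, and list the $N$ sequences it would play if every return were zero. This list does not depend on the reward, and the learner sees a success only if a sequence on the list succeeds. The probability is therefore at most $Nq$.

**Construction.** Let $\lambda=(1-\kappa)^n$. For a large integer $B$, put $p_j=(1-\kappa)^{j-n}/B$ for $0\le j\le n$, so that $p_n=\lambda p_0=1/B$ and $p_0\le\frac12$. Let $M=\lfloor p_0^{-2}\rfloor$.

Each turn offers $B$ ordinary actions and flagged actions $f_1,\dots,f_n$. Every flagged action is a mistake. One ordinary action is also a mistake, chosen uniformly and independently for each turn. The return is one exactly when no mistake is made.

Let $\pi_n$ be uniform on the ordinary actions. Let $\pi_{j-1}$ play $f_j$ with probability $q_j$ and otherwise follow $\pi_j$, where

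$$1-q_j=\frac{1-p_{j-1}}{1-p_j}.$$

Then $\pi_j$ makes a mistake with probability $p_j$ at each turn. The student is $\pi_0$. Teacher $j$ is obtained from $\pi_{j-1}$ by halving the mass of $f_j$ and renormalizing.

**Share.** For student $\pi_{j-1}$ and teacher $j$, at a live state,

$$z=\frac{q_j-\mathbf 1\{a=f_j\}}{\sqrt{q_j(1-q_j)}},\qquad Y=\frac{\mathbf 1\{a\text{ is correct}\}}{1-p_{j-1}}.$$

Hence $t>0$ and

$$t^2=\frac{q_j}{1-q_j}=\frac{p_{j-1}-p_j}{1-p_{j-1}}=\kappa\,\frac{p_{j-1}}{1-p_{j-1}}=\kappa\sigma^2.$$

The function $1+tz$ vanishes at $f_j$ and is constant on the other actions. Using this angle at every state, the update maps $\pi_{j-1}$ to $\pi_j$. This proves (a).

**Bound.** We have $\eta=(1-p_0)^M$, so

$$Mp_0\ \le\ \log(1/\eta)\ \le\ M(p_0+p_0^2)\ \le\ Mp_0+1.$$

Since $Mp_0^2\ge\frac12$, the left inequality gives $M\le2\log^2(1/\eta)$, and $\eta\to0$ as $B\to\infty$. A fixed sequence succeeds with probability at most

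$$(1-1/B)^M\ \le\ e^{-\lambda Mp_0}\ \le\ e\,\eta^\lambda.$$

The union bound proves (b).

For $n=1$, a reweighting gives all ordinary actions the same probability. It therefore survives each turn with probability at most $1-1/B$, whatever the reward. Moreover, $\eta(\pi^\star)=(1-p_1)^M=\eta\,(1+t^2)^M$. This proves (c). □

## C The Threshold Under Bounded Mistakes

**A concavity property.** For $-1\le\gamma<1$, let $u(x)=\int_1^xr^{\gamma-1}dr$ and $x_0=1-\delta$. Define

$$F(y)=1+\frac{u(x_0+\delta y)}{\delta h(\gamma)},\qquad y\ge0.$$

The function $F$ is increasing, with $F(0)=0$, $F(1)=1$, and $F'(1)=1/h(\gamma)$. We claim that $y/F(y)$ is concave for $y>0$.

With $x=x_0+\delta y$, the ratio $F(y)/y$ is a positive multiple of $I(x)=(u(x)-u(x_0))/(x-x_0)$. If $\gamma=-1$, then $1/I(x)=x_0x$ is affine. If $|\gamma|<1$, a change of variables shows that $x^{\gamma-1}=c_\gamma\int_0^\infty r^\gamma(r+x)^{-2}dr$ for a constant $c_\gamma>0$. Integrating from $x_0$ to $x$ gives

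$$I(x)=c_\gamma\int_0^\infty\frac{r^\gamma}{r+x_0}\cdot\frac{dr}{r+x}.$$

Cauchy–Schwarz yields $2(I')^2\le I\,I''$, which is $(1/I)''\le0$. This proves the claim. The tangent at $y=1$ now gives

$$\frac y{F(y)}\ \le\ 1+\kappa_0(y-1),\qquad \kappa_0=1-\frac1{h(\gamma)}. \tag{7}$$

**Proof of Theorem 3(a).** Take $\gamma=\max\{\gamma^\star,-1\}$, so that $\kappa_0\le\kappa$. Fix a nonterminal state with $v>\epsilon$. The share condition and $t^2\le\sigma^2$ force $t\ge0$.

The variable $W=1+(Y-1)/\delta$ is nonnegative, with mean one and variance $\sigma^2/\delta^2$. It satisfies $\mathrm E[Wz]=t/\delta=\tan\beta$. By Eq. (7),

$$\mathrm E\big[W^2/F(W)\big]\ \le\ 1+\kappa_0\sigma^2/\delta^2\ \le\ 1+\tan^2\beta.$$

Lemma 1, applied to $W$ and $U=F(W)$, gives $\mathrm E_{\pi_\beta}[F(W)]\ge1$. Equivalently, $\mathrm E_{\pi_\beta}[u(Y)]\ge0$.

Since $u(v(s'))-u(v(s))=v(s)^\gamma u(Y)$, the process $u(v(s_m))$ is a submartingale under $\pi_\beta$ until the episode ends or the value first falls to $\epsilon$ or below. At that time the value is either one or in $(0,\epsilon]$. If $P$ is the probability of the first case, optional stopping and $u(1)=0$ give $u(\eta)\le(1-P)u(\epsilon)$. As $u(\epsilon)<0$, we obtain $\eta(\pi_\beta)\ge P\ge1-u(\eta)/u(\epsilon)$, which is the stated bound. □

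**Proof of Theorem 3(b).** Fix $\gamma\in(0,\gamma^\star)$. Use the actions, student, and teacher of Appendix B with $n=1$, and write $p=p_0$, so that $1/B=(1-\kappa)p$. Attach a label to each state, starting from $\eta$. A mistake multiplies the label by $1-\delta$, and a correct action multiplies it by $\zeta=1+p\delta/(1-p)$. Take $B$ large enough that $\eta\le1/\zeta$. This first stage continues while the label lies in $(\epsilon,1/\zeta]$, for at most $M_1$ turns.

The episode is then completed as follows.

- A label of one ends it with success.
- A label at most $\epsilon$ ends it with an environment coin whose success probability is the label.
- At any other label there are two actions. The one that the teacher prefers ends the episode with success, and the other multiplies the label by $1-\delta$. The student's probabilities preserve the mean of the label.

The horizon is finite and the label is a martingale under the student, so it equals $v$. Above the cutoff we have $Y\ge1-\delta$. The share is $\kappa$ in the first stage, because $Y$ is an increasing affine function of the indicator of a correct action. It is one at the two-action turns.

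Under any reweighting, each first-stage turn is a mistake with probability at least $1/B$. Hence the conditional mean of $Y^\gamma$ is at most

$$\rho=\Big(1-\frac1B\Big)\zeta^\gamma+\frac{(1-\delta)^\gamma}B=1+\gamma\delta p\,\big(1-(1-\kappa)h(\gamma)\big)+O(p^2).$$

Since $\gamma<\gamma^\star$, we have $\rho<1$ for large $B$. By Markov's inequality, the first stage exits above $1/\zeta$ with probability at most $(\zeta\eta)^\gamma$. It remains in its interval for all $M_1$ turns with probability at most $\rho^{M_1}(\eta/\epsilon)^\gamma$, which is below $\epsilon$ for large $M_1$. Exits at or below the cutoff contribute at most $\epsilon$ to the success probability. The total is at most $(\zeta\eta)^\gamma+2\epsilon$. Let $B\to\infty$ and then $\gamma\uparrow\gamma^\star$. □

## D Reward of the Estimated Angles

**Tolerance.** Suppose that, for every class, $\hat\alpha_k$ and $\hat\alpha_k-\alpha_k$ are acute and $\sin^2(\hat\alpha_k-\alpha_k)\le1/(2M)$. Let $\beta=(\hat\alpha_k)_+$, and let $c$ be the factor of Appendix A. There are three cases.

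- If $\alpha_k\ge0$, then $|\beta-\alpha_k|\le|\hat\alpha_k-\alpha_k|$, so $c\ge(1-\frac1{2M})(1+t^2)$.
- If $\alpha_k<0$ and $\beta=0$, then $c=1$.
- If $\alpha_k<0<\beta$, then $c\ge\cos^2(\hat\alpha_k-\alpha_k)\ge1-\frac1{2M}$.

Thus $\prod_mc(s_m)\ge(1-\frac1{2M})^Me^G\ge\frac12e^G$ on every successful rollout. Theorem 1 and the proof of Theorem 2 give $\eta(\pi_\beta)\ge\frac12\eta^{1-\kappa}$ on every task that meets the hypothesis.

**Proof of Proposition 1(a).** For one rollout, let $X_k=R\sum_m(1,z_m)\in\mathbb R^2$, where the sum runs over its class-$k$ turns. Conditioning on the state gives $\mathrm EX_k=\mathrm E[Rn_k]\,(1,\tan\alpha_k)$. The $z_m$ are martingale differences with conditional variance at most one, and the class is a function of the state. Therefore

$$\sum_k\mathrm E\|X_k\|^2\ \le\ \sum_k\mathrm E[n_k^2+n_k]\ \le\ 2M^2.$$

By Markov's inequality, with probability at least $1-4M^3/(Nb^2)$ all the sample means satisfy $\|\bar X_k-\mathrm EX_k\|^2\le b^2/(2M)$. The first coordinate of $\mathrm EX_k$ is at least $b$. Hence $\bar X_k$ has a positive first coordinate and makes an acute angle with $\mathrm EX_k$ whose squared sine is at most $1/(2M)$. The direction of $\bar X_k$ is $\hat\alpha_k$, so the tolerance condition holds. □

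**Proof of Proposition 1(b).** A uniform acute angle falls within $(2M)^{-1/2}$ of $\alpha_k$ with probability at least $(2M)^{-1/2}/3.15\ge(20M)^{-1/2}$. The tolerance condition therefore holds with probability at least $(20M)^{-K/2}$. Each rollout succeeds independently with probability at least $\frac12(20M)^{-K/2}\eta^{1-\kappa}$. □

## E Necessity of Calibration

**One turn.** Choose $n\ge3$ with $(1-2/n)^2>\kappa$. All limits below are taken as a parameter $\Lambda\to\infty$, with $n$ fixed. There are $n$ rare actions $i=1,\dots,n$, with student probabilities $\Lambda^{-2i}$. Two ordinary actions share the remaining probability equally. Give rare action $i$ the *level* $i$ and the score $x(i)=\Lambda^i$. Give the ordinary actions level zero and score zero. The teacher is proportional to $\pi\,e^{\Lambda^{-n}x}$, so the signal is a positive multiple of $x-\mathrm Ex$. Note that $\mathrm{Var}(x)\to n$.

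For each action $j$, of level $l_j$, define a function $Y_j$ on actions by

$$Y_j(j)=0,\qquad Y_j(i)=1+\Lambda^{i-l_j}\quad\text{for rare }i\ne j.$$

On the ordinary actions other than $j$, let $Y_j$ take the constant value $y_j$ that makes $\mathrm EY_j=1$. Direct calculation gives $y_j=1+O(\Lambda^{-j-1})$ for rare $j$ and $y_j=2+O(\Lambda^{-1})$ for ordinary $j$. In particular, $Y_j\ge0$ for large $\Lambda$.

**Every $Y_j$ has share at least $\kappa$.** Put $W_j=\Lambda^{l_j}(Y_j-1)$, which has mean zero. If $j$ is rare, then $W_j$ equals $x$ on the other rare actions, $-x$ at $j$, and $O(\Lambda^{-1})$ on the ordinary actions. Hence $\mathrm E[W_jx]=n-2$ and $\mathrm EW_j^2\to n$. If $j$ is ordinary, then $\mathrm E[W_jx]=n$ and $\mathrm EW_j^2\to n+1$. The correlation with $x$ is positive in both cases. Its square tends to $(1-2/n)^2$ or $n/(n+1)$, and both exceed $\kappa$.

**No action gains on average.** Let $\gamma'=(1+\gamma)/2$, and let $r$ be the distribution on actions with $r_j\propto\Lambda^{\gamma'l_j}$. We claim that, for large $\Lambda$,

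$$\sum_jr_j\,Y_j(a)^\gamma\ \le\ 1\qquad\text{for every action }a. \tag{8}$$

It suffices to show that $\sum_j\Lambda^{\gamma'(l_j-l_a)}(Y_j(a)^\gamma-1)$ has a negative limit. The term $j=a$ is $-1$.

Suppose that $a$ is rare. A term with $l_j=l_a-d$, $d\ge1$, lies between zero and $\Lambda^{-(\gamma'-\gamma)d}$, because $(1+y)^\gamma-1\le y^\gamma$. A term with $l_j=l_a+d$ lies between zero and $\Lambda^{-(1-\gamma')d}$, because $(1+y)^\gamma-1\le y$. The sum therefore tends to $-1$.

Suppose that $a$ is ordinary. The term of the other ordinary action tends to $2^\gamma-1$, and the term of a rare $j$ is $O(\Lambda^{\gamma'j-j-1})$. The sum tends to $2^\gamma-2<0$. This proves Eq. (8).

Fix a sufficiently large $\Lambda$. Let $D=\max_{j,a}Y_j(a)\ge1$ and $r_{\min}=\min_jr_j$. These constants depend only on $\kappa$ and $\gamma$.

**First stage.** Let $M_1=\lceil r_{\min}^{-1}\log(1/\eta)\rceil$, and draw $j_1,\dots,j_{M_1}$ independently from $r$. These draws are the only randomness in the reward. Give the initial state the label $\eta$. At turn $m$, action $a$ multiplies the label by $Y_{j_m}(a)$ if the label is at most $1/D$, and leaves it unchanged otherwise. For every realization of the draws, the label is a martingale under the student and stays in $[0,1]$. The learner does not observe it.

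**Second stage.** This stage converts the label into a binary return without revealing it through either policy. Across all draws and action sequences, the first stage can end with at most $(n+2)^{2M_1}$ labels. These numbers cut $[0,1]$ into intervals.

The student selects an interval with probability equal to its length. It does so through a balanced binary search of $O(M_1)$ turns, each choosing the lower or upper half of the remaining list. The teacher always favors the lower half. The return is one exactly when the selected interval lies below the label.

The student's value at the start of this stage is the label, so the label equals $v$ throughout the first stage. There $Y$ is either some $Y_j$ or identically one, and Eq. (3) holds in both cases. In the second stage the lower half is worth at least as much as the upper half. With only two actions, this gives $t=\sigma$. This proves (a), and the horizon is $O(\log(1/\eta))$.

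**Success of a fixed sequence.** Fix an action sequence, and let $Z$ be its label at the end of the first stage. Success requires $Z>0$. By Eq. (8) and the independence of the draws, the mean of $Z^\gamma$ over the draws is at most $\eta^\gamma$. Hence $\mathrm P(Z>1/D)\le(D\eta)^\gamma$.

If $0<Z\le1/D$, the label was multiplied at every turn, so the chosen action differed from $j_m$ at every turn. This has probability at most $(1-r_{\min})^{M_1}\le\eta$. The sequence thus succeeds with probability at most $(D+1)\eta^\gamma$, and the union bound of Appendix B proves (b). □

## F Exponential Reweighting

Each turn offers a correct action, an ordinary mistake, and a rare mistake. Their student probabilities are $\frac12$, $\frac12-p$, and $p$, and their scores $x$ are $1$, $0$, and $c/\sqrt p$. Here $c>0$ is fixed with $1/(1+4c^2)>\kappa$. The teacher is proportional to $\pi\,e^{\sqrt p\,x}$. The return is one exactly when all $M$ actions are correct, so $\eta=2^{-M}$.

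As $p\to0$, the variance of $x$ tends to $\frac14+c^2$, and its covariance with the indicator of the correct action tends to $\frac14$. The share therefore tends to $1/(1+4c^2)>\kappa$.

Every exponential reweighting at a state is proportional to $\pi\,e^{wx}$ for some real $w$. The odds of the correct action are then

$$\frac{e^w}{1-2p+2p\,e^{wc/\sqrt p}}.$$

For $w\le p^{1/4}$ the odds are at most $e^{p^{1/4}}/(1-2p)$, which tends to one. For $w>p^{1/4}$ and $p<c^2$ they are at most $(2p)^{-1}\exp(p^{1/4}-cp^{-1/4})$, which tends to zero. The correct action thus has probability at most $\frac12+o(1)$, uniformly in $w$. For $p$ small enough in terms of $M$, the success probability is at most $2\cdot2^{-M}$. □

## G Limitations

The results concern the policy in Eq. (4) itself. We do not analyze fitting it with a parametric student, and we report no experiments. This policy can extrapolate beyond the teacher, can give actions probability zero, and need not lie in a small KL ball around the student.

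Theorem 1 makes no assumption on the teacher. The share conditions of Theorems 2 and 3 are assumptions, and a share pooled over a batch does not imply them. Proposition 1 further assumes class-constant angles and a known signal variance. Theorem 5 and Proposition 2 use bounded log-ratios whose standardized signals have heavy tails, and we make no corresponding claim for light tails.

Finally, the signal must be a function of the state and the action. If the teacher reads a hint that the updated policy may not use, the guarantees apply with $\tilde\ell$ replaced by its conditional mean given the visible history and the action. The share and the estimator must then refer to that averaged signal.
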